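\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\begin{document}

\title{A Short Proof That the Width of Simplices With Bounded Minors Is Computable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Width of Simplices With Bounded Minors}
\institute{}
\maketitle

\begin{abstract}
Gribanov and Chirkov proved that the width of a simplex $\{x : Ax\le b\}$ is computable in polynomial time when certain minors of $A$ and $(A\,b)$ are bounded. We give a short proof of their theorem. A flat direction can always be chosen among the rows of $A$ and the integer points of the $n+1$ half-open parallelepipeds spanned by these rows, so it suffices to try them all. This takes $O(n^3\Delta)$ arithmetic operations, where $\Delta$ is the largest absolute value of an $n\times n$ minor of $A$, and it needs no assumption on $b$. We also show that it is enough to bound the smallest such minor.
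\end{abstract}

\section{Introduction}

Throughout the paper, $n\ge 2$. For an integer matrix $A$, we write $\Delta_k(A)$ for the largest absolute value of its $k\times k$ minors. If $A$ has rank $n$, then $\Delta(A)=\Delta_n(A)$, and $\delta(A)$ is the smallest absolute value of its $n\times n$ minors. We put $P(A,b)=\{x\in\mathbb{R}^n : Ax\le b\}$. The notation $\tilde O$ hides polylogarithmic factors, and $\Theta\ge 2$ is the exponent of matrix multiplication.

\begin{definition}
For a convex body $P\subset\mathbb{R}^n$, let $w_c(P)=\max_{x\in P}c^\top x-\min_{x\in P}c^\top x$. The \emph{width} $w(P)$ is the minimum of $w_c(P)$ over $c\in\mathbb{Z}^n\setminus\{0\}$. Any minimizer is a \emph{flat direction} of $P$.
\end{definition}

\begin{definition}
For a nonsingular $B\in\mathbb{Z}^{n\times n}$, let $G(B)=\{t\in[0,1)^n : Bt\in\mathbb{Z}^n\}$. The vectors $Bt$ with $t\in G(B)$ are the integer points of the \emph{half-open parallelepiped} spanned by the columns of $B$.
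\end{definition}

Computing the width of a simplex is NP-hard in general, by a result of Seb\H{o} \cite{SEB99}. The main theorem of Gribanov and Chirkov gives a tractable case.

\begin{theorem}[{\cite[Theorem 8]{GC16}}]\label{GCTh}
Let $A\in\mathbb{Z}^{(n+1)\times n}$ and $b\in\mathbb{Z}^{n+1}$ define an $n$-dimensional simplex $P=P(A,b)$. For every fixed value of $K=\max\{\Delta_n(A\,b),\Delta_{n-1}(A)\}$, the width and a flat direction of $P$ are computable in polynomial time, with complexity $\tilde O(n^{3+\Theta+2\log_2\Delta_{n-1}(A)})$.
\end{theorem}

Their proof has two parts. The first is a reduction. For every pair of vertices, it intersects one normal cone with the negative of the other, cuts the intersection into parallel slices, and maps each slice to an integer feasibility problem in dimension $n-1$. The number of slices is estimated with the Hermite normal form. The second part solves these feasibility problems by a recursive decomposition into unimodular cones, based on the Smith normal form. If $T$ is the cost of one feasibility problem, the total is $O(T\,n^3\,\Delta_n(A\,b)\,\Delta(A))$.

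Gribanov, Malyshev, Pardalos and Veselov \cite[Section 5]{GMPV18} simplified the second part. They replaced the decomposition by an enumeration of the integer points of a shifted parallelepiped, and obtained a bound polynomial in $n$, $\Delta(A)$ and $\Delta_n(A\,b)$. Their proof keeps the reduction of \cite{GC16}. The overview in \cite[Section 1.1]{GRIB23} reports the same bound, with the dependence on $\Delta_n(A\,b)$ removed only for simplices without integer points.

Our proof needs neither the reduction nor the decomposition, and it computes no normal forms. It rests on Lemma \ref{FlatLm}, which places a flat direction in an explicit list of at most $(n+1)\Delta(A)$ vectors, depending on $A$ alone.

Two ingredients come from earlier work. Enumeration in parallelepipeds was applied to the width problem in \cite{GMPV18}, as just described. The inequality behind Lemma \ref{FlatLm} appears, for arbitrary polytopes, in a proof of Henk, Kuhlmann and Weismantel \cite[Proposition 1.9]{HKW22}. They use it to bound the width along a facet normal, and they deduce that some row is a flat direction when $\Delta(A)=1$. Our observation is that the same inequality, read as an upper bound on the coordinates of a flat direction, replaces the whole reduction.

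We obtain an algorithm with $O(n^3\Delta(A))$ operations (Theorem \ref{MainTh}), which implies Theorem \ref{GCTh} together with its complexity bound. Two supplements, not needed for that proof, cover the other algorithms for simplices in \cite{GC16}. Theorem \ref{SmallTh} finds the width with $O(n^3+n^2\delta(A))$ operations, and Theorem \ref{OptTh} treats integer optimization.

An \emph{operation} is an addition, subtraction, multiplication, comparison or division with remainder of two integers. Fractions are stored as pairs of integers. Apart from elementary linear algebra, we use three standard facts. In them, $B\in\mathbb{Z}^{n\times n}$ is nonsingular, with entries at most $\alpha$ in absolute value.
\begin{enumerate}
\item The group $\mathbb{Z}^n/B\mathbb{Z}^n$ has order $|\det B|$.
\item Fraction-free Gaussian elimination finds the determinant and the adjugate of $B$ with $O(n^3)$ operations on integers of $O(n\log(n\alpha))$ bits \cite{BAR68}.
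\item An operation on $L$-bit integers has bit complexity $\tilde O(L)$ \cite{GG13}.
\end{enumerate}

\section{Integer points of a parallelepiped}

The next lemma is well known; compare \cite[Lemma 6]{GMPV18}. We include a direct proof.

\begin{lemma}\label{EnumLm}
Let $B\in\mathbb{Z}^{n\times n}$ and $d=|\det B|>0$. Then $|G(B)|=d$. Given $d$ and $B^{-1}$, the set $G(B)$ can be listed with $O(n^2d)$ operations.
\end{lemma}

\begin{proof}
Under addition modulo $1$, the set $G(B)$ is the group $B^{-1}\mathbb{Z}^n/\mathbb{Z}^n\cong\mathbb{Z}^n/B\mathbb{Z}^n$. So it has $d$ elements, all of whose coordinates can be stored with denominator $d$. It is generated by the columns $g^{(1)},\dots,g^{(n)}$ of $B^{-1}$, taken modulo $1$.

Let $G_k$ be the subgroup generated by the first $k$ of them, so that $G_0=\{0\}$. Given the list $G_{k-1}$, search it for $g^{(k)},2g^{(k)},\dots$ until the first $m\ge1$ with $mg^{(k)}\in G_{k-1}$ is found. Then $G_k$ is the disjoint union of the cosets $G_{k-1}+rg^{(k)}$ for $0\le r<m$. Searching and writing out the cosets take $O(nm|G_{k-1}|)=O(n|G_k|)=O(nd)$ operations. After $n$ such steps we have $G_n=G(B)$. \qed
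\end{proof}

\section{Computing the width of a simplex}

In this section, $A\in\mathbb{Z}^{(n+1)\times n}$, $b\in\mathbb{Z}^{n+1}$, and $P=P(A,b)$ is an $n$-dimensional simplex. Let $\alpha$ be the largest absolute value of an entry of $(A\,b)$. Denote the rows of $A$ by $a_0^\top,\dots,a_n^\top$, and let $v_i$ be the vertex opposite to the facet $a_i^\top x=b_i$. Then $a_i^\top v_j=b_i$ for all $j\ne i$, and hence
\[
h_i:=b_i-a_i^\top v_i=w_{a_i}(P)>0 .
\]
Let $B_j$ be the matrix with the columns $a_i$, $i\ne j$. It is nonsingular because $v_j$ is a vertex. Put $d_j=|\det B_j|\le\Delta(A)$.

The edge $v_j-v_i$ is orthogonal to every $a_k$ with $k\ne i,j$, and $a_i^\top(v_j-v_i)=h_i$. Therefore, for any vector $c=B_jt=\sum_{i\ne j}t_ia_i$,
\begin{equation}\label{EdgeEq}
c^\top(v_j-v_i)=h_it_i\qquad\text{for all } i\ne j .
\end{equation}

\begin{lemma}\label{FlatLm}
Either some $a_i$ is a flat direction of $P$, or every flat direction has the form $B_jt$ for some $j$ and some $t\in G(B_j)\setminus\{0\}$.
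\end{lemma}

\begin{proof}
Suppose that no $a_i$ is a flat direction, so that $w(P)<h_i$ for all $i$. Let $c$ be a flat direction. Choose a vertex $v_j$ maximizing $c^\top x$ over $P$, and write $c=B_jt$. By \eqref{EdgeEq},
\[
0\le h_it_i=c^\top(v_j-v_i)\le w(P)<h_i\qquad\text{for all } i\ne j .
\]
Hence $t\in[0,1)^n$. Since $c$ is integer and nonzero, $t\in G(B_j)\setminus\{0\}$. \qed
\end{proof}

\begin{theorem}\label{MainTh}
The width and a flat direction of $P$ can be computed with $O(n^3\Delta(A))$ operations on integers of $O(n\log(n\alpha))$ bits.
\end{theorem}

\begin{proof}
The algorithm lists the vectors $a_j$ and $B_jt$, for $0\le j\le n$ and $t\in G(B_j)\setminus\{0\}$, and returns one with the least value of
\[
w_c(P)=\max_i c^\top v_i-\min_i c^\top v_i .
\]
All listed vectors are integer and nonzero, so the algorithm is correct by Lemma \ref{FlatLm}. It remains to count the operations.

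We have $(A\,b)\binom{-v_j}{1}=h_je_j$, where $e_j$ is the $j$-th unit vector. So $(A\,b)$ is nonsingular, and the $j$-th column of its inverse is $\frac{1}{h_j}\binom{-v_j}{1}$. The last row of its adjugate consists of the numbers $\pm d_j$. Thus one elimination gives all $v_j$, $h_j$ and $d_j$. By \eqref{EdgeEq}, the rows of $B_j^{-1}$ are $(v_j-v_i)^\top/h_i$, $i\ne j$. Computing all these data takes $O(n^3)$ operations.

By Lemma \ref{EnumLm}, the $n+1$ sets $G(B_j)$ are found with $O(n^3\Delta(A))$ operations. The list has $\sum_j d_j\le(n+1)\Delta(A)$ vectors, and forming and evaluating one of them takes $O(n^2)$ operations.

We store $v_j$, $B_j^{-1}$ and the elements of $G(B_j)$ over the common denominator $d_j$. Each numerator is then either a minor of $(A\,b)$ up to sign, by Cramer's rule, or a nonnegative integer smaller than $d_j$. These minors are at most $(n+1)!\,\alpha^{n+1}$ in absolute value, and the entries of the listed vectors are at most $n\alpha$. So all integers that occur have $O(n\log(n\alpha))$ bits. \qed
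\end{proof}

Thus the factor $T\,\Delta_n(A\,b)$ in the bound of \cite{GC16} is replaced by the cost of a single operation. Since $\Delta(A)\le K$, the algorithm is polynomial under the hypothesis of Theorem \ref{GCTh}. The exponent in that theorem is met even if every bit operation is counted.

\begin{corollary}
If $K=\max\{\Delta_n(A\,b),\Delta_{n-1}(A)\}$ is fixed, then the algorithm has bit complexity $\tilde O(n^5)$. In particular, Theorem \ref{GCTh} holds.
\end{corollary}

\begin{proof}
The adjugate $C$ of $B_j$ is a nonsingular integer matrix with entries at most $K$ in absolute value. Hence the entries of $B_j=\det(B_j)\,C^{-1}$ are at most $(n-1)!\,K^n$ in absolute value. By Cramer's rule, $\|v_j\|_\infty\le K$. Since $b_i=a_i^\top v_j$ for $j\ne i$, we get $\alpha\le n!\,K^{n+1}$. So the algorithm performs $O(n^3)$ operations on integers of $O(n^2\log n)$ bits. Finally, $5\le 3+\Theta+2\log_2\Delta_{n-1}(A)$. \qed
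\end{proof}

Gribanov and Chirkov also give an algorithm for the case when $P\cap\mathbb{Z}^n=\emptyset$ and both $\delta(A)$ and $\Delta_{n-1}(A)$ are fixed \cite[Theorem 9]{GC16}. Of these three assumptions, only the one on $\delta(A)$ is needed, because a flat direction can be recovered from the smallest of the $n+1$ parallelepipeds.

\begin{theorem}\label{SmallTh}
The width and a flat direction of $P$ can be computed with $O(n^3+n^2\delta(A))$ operations on integers of $O(n\log(n\alpha))$ bits.
\end{theorem}

\begin{proof}
Compute all $h_j$, $d_j$ and $B_j^{-1}$ as before, renumber the rows so that $d_0=\delta(A)$, and list $G(B_0)$. For $t=(t_1,\dots,t_n)$ we use the convention $t_0=0$. By \eqref{EdgeEq} with $j=0$,
\begin{equation}\label{WidthEq}
w_{B_0t}(P)=\max_{0\le i\le n}h_it_i-\min_{0\le i\le n}h_it_i .
\end{equation}

Suppose that no $a_i$ is a flat direction, and let $B_0t$ be a flat direction. Let $g\in G(B_0)$ be the vector of fractional parts of $t$, with $g_0=0$. Let $\mu=h_jt_j$ be the minimum in \eqref{WidthEq}. Then
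\[
0\le h_it_i-\mu\le w(P)<h_i\qquad(0\le i\le n).
\]
The case $i=0$, together with $w(P)<h_j$, gives $-1<t_j\le0$. The other cases give $\mu/h_i\le t_i<\mu/h_i+1$. A half-open interval of length $1$ contains exactly one number with a given fractional part. Hence
\begin{equation}\label{RecoverEq}
\mu=h_j\,(g_j-\lceil g_j\rceil),\qquad t_i=g_i+\lceil \mu/h_i-g_i\rceil\quad(1\le i\le n).
\end{equation}

The algorithm runs through all $(n+1)\delta(A)$ pairs $(g,j)$ with $g\in G(B_0)$ and $0\le j\le n$. For each pair it computes $t$ by \eqref{RecoverEq} and, unless $t=0$, evaluates \eqref{WidthEq}. This takes $O(n)$ operations per pair. Since $t-g\in\mathbb{Z}^n$, each such $B_0t$ is a nonzero integer vector. By the previous paragraph, the best among these vectors and $a_0,\dots,a_n$ is a flat direction. The product $B_0t$ is formed only for the best $t$.

Each number in \eqref{WidthEq} and \eqref{RecoverEq} comes from the $h_i$ and $g_i$ by a bounded number of arithmetic steps, so the bound on the lengths still holds. \qed
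\end{proof}

\section{On integer optimization in a lattice simplex}

The last result of \cite{GC16} concerns the convex hull $S$ of the columns of an integer matrix $U$. It maximizes a linear function over the integer points of $S$ that are not vertices. The time is quasi-polynomial for fixed $\Delta(U)$, and polynomial when the determinant $d$ below is fixed \cite[Theorem 10]{GC16}. Lemma \ref{EnumLm} gives polynomial time in both cases. The argument is the classical description of the integer points of a lattice simplex (see, for example, \cite{SEB99}), and we claim no novelty for it.

\begin{theorem}\label{OptTh}
Let the columns $u_0,\dots,u_n$ of $U\in\mathbb{Z}^{n\times(n+1)}$ be the vertices of an $n$-dimensional simplex $S$, and let $c\in\mathbb{Z}^n$. Put $B=(u_1-u_0,\dots,u_n-u_0)$ and $d=|\det B|$. Then $d\le(n+1)\Delta(U)$. With $O(n^3+n^2d)$ operations on integers of polynomial length, one can maximize $c^\top x$ over $(S\cap\mathbb{Z}^n)\setminus\{u_0,\dots,u_n\}$ or find that this set is empty.
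\end{theorem}

\begin{proof}
Appending a row of ones to $U$ gives a matrix with determinant $\pm d$. Expansion along this row shows that $d\le(n+1)\Delta(U)$.

The points of $S$ are $u_0+Bt$ with $t\ge0$ and $\sum_i t_i\le1$. Such a point is a vertex exactly when $t=0$ or some $t_i$ equals $1$. So the feasible points are precisely the points $u_0+Bt$ with $t\in G(B)\setminus\{0\}$ and $\sum_i t_i\le 1$. We invert $B$, list $G(B)$ by Lemma \ref{EnumLm}, and test and evaluate each of its elements with $O(n^2)$ operations. \qed
\end{proof}

\end{document}
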